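\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\trk}{\rightsquigarrow}

\title{A Short Proof of Finite-Sample State Evolution\\
for Column-Wise Multiprocessor AMP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Lu, and Baron showed that the empirical loss of column-wise multiprocessor approximate message passing (C-MP-AMP) differs from its state evolution (SE) prediction by $\e$ or more with probability at most $Ke^{-\kappa n\e^2}$. This paper gives a short, self-contained proof of their theorem. We compare the iterates with i.i.d.\ samples of a scalar model in a weighted maximum norm. Closeness in this norm is preserved by linear combinations, denoising, and Gram--Schmidt orthogonalization. It also controls the empirical Onsager coefficient, even when the derivative of the denoiser has jumps. One kind of estimate therefore replaces the eight groups of estimates in the original induction. The only outside tools are Stein's identity and the inequalities of Bernstein and Hoeffding. No non-degeneracy condition or stopping criterion is assumed.
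\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a linear inverse problem whose columns are divided among $P$ processors:
\begin{equation}
y=Ax+w=\sum_{p=1}^P A_px_p+w .
\label{eq:model}
\end{equation}
Processor $p$ holds $A_p\in\R^{n\times N_p}$ and estimates $x_p\in\R^{N_p}$, and $w\in\R^n$ is noise. For $P=1$, approximate message passing (AMP)~\cite{DMM} is an iterative method whose error is predicted by a scalar recursion called state evolution (SE). Bayati and Montanari~\cite{BM} justified the prediction asymptotically, using Bolthausen's conditioning technique~\cite{Bolt}. Rush and Venkataramanan~\cite{RV} proved exponential concentration around it.

Ma, Lu, and Baron~\cite{MLB} introduced column-wise multiprocessor AMP (C-MP-AMP) and extended the concentration result to every fixed $P$. Their proof expresses the conditional law of each iterate through inverse Gram matrices and deviation vectors. It then establishes eight groups of concentration statements by a four-step induction, two whole steps of which are taken from the long proof in~\cite{RV}.

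Later work simplified the conditioning. Lu~\cite{Lu} observed that the matrix can be revealed one Gaussian vector at a time, along the orthogonalized iterates. Related representations are used by Li and Wei~\cite{LW}, \c{C}akmak {\em et al.}~\cite{Cakmak}, and Chen {\em et al.}~\cite{CSX}. The simplest finite-sample analysis of AMP that we know is due to Reeves~\cite{Reeves}. He couples the algorithm with a second, Gaussian trajectory, and bounds their Euclidean distance through a stability estimate and a comparison of empirical and limiting covariance matrices. His bound is stated for symmetric matrices, Lipschitz updates, and a positive definite SE covariance.

A Euclidean bound does not by itself give the theorem of~\cite{MLB}. The algorithm computes its Onsager coefficient by averaging the derivative of the denoiser over the current iterate. This derivative may jump, as it does for soft thresholding. A perturbation of root mean square size $\e$ can carry a fraction of order $\e^{2/3}$ of the entries across a jump, whereas the theorem needs order $\e$.

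We remove this obstacle, and most of the bookkeeping, by changing the norm. The error in entry $i$ is measured relative to the size of the independent random inputs to that entry, and we take the maximum over $i$. Three elementary rules (Lemma~\ref{lem:rules}) then transfer each line of the algorithm to the same line executed on scalar random variables. What remains is to check two short identities for those variables. The proof uses no inverse Gram matrices, deviation vectors, or two-time covariance recursion. It also needs no operator norm bound, matrix perturbation bound, or reduction to symmetric matrices or deterministic Onsager coefficients.

Several ingredients are borrowed. The Gaussian representation (Lemma~\ref{lem:gauss}) is that of~\cite{Lu,LW,CSX}, and we include a short proof. Executing the same program on scalar random variables is the viewpoint of Yang's tensor programs~\cite{Yang}. The use of Stein's identity to cancel the Onsager term is standard~\cite{BM}. Entrywise approximations of AMP have been obtained by a different, leave-one-out method~\cite{BHX}. Our contribution is to run the entire induction in the weighted maximum norm.

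Section~\ref{sec:algo} states the algorithm and the theorem. Section~\ref{sec:proof} derives the theorem from Lemma~\ref{lem:main}, which is proved in Section~\ref{sec:mainproof}. Appendix~\ref{app:facts} lists the classical facts that we use. Appendix~\ref{app:idle} is needed only for constant denoisers or a zero signal.

\section{Column-Wise Multiprocessor AMP and State Evolution}
\label{sec:algo}

\subsection{Review of C-MP-AMP}

The algorithm~\cite[Algorithm 1]{MLB} has outer iterations $s\geq1$ and inner iterations $0\leq k<\hat k_s$. The processors communicate at the start of each outer iteration. From $x_p^{1,0}=0$ and $r_p^{1,0}=0$, Processor $p$ computes
\begin{align*}
z_p^{s,k}&=y-r_p^{s,k}-\sum_{j\neq p}r_j^{s,0},\\
x_p^{s,k+1}&=\eta_{s,k}(x_p^{s,k}+A_p^*z_p^{s,k}),\\
r_p^{s,k+1}&=A_px_p^{s,k+1}-\frac{z_p^{s,k}}{n}\sum_{i=1}^{N_p}\eta_{s,k}'\big([x_p^{s,k}+A_p^*z_p^{s,k}]_i\big).
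\end{align*}
Here $^*$ denotes the transpose, the denoisers $\eta_{s,k}:\R\to\R$ act entrywise, and the index $(s,\hat k_s)$ is identified with $(s+1,0)$. The assumptions are those that~\cite{MLB} adopts from~\cite{RV}.
\begin{enumerate}
\item[(A1)] $A$, $x$, and $w$ are independent, and each has i.i.d.\ entries. The entries of $A$ are $\mathcal N(0,1/n)$. Those of $x$ and $w$ are distributed as fixed sub-Gaussian variables $X$ and $W$, with $\E W=0$ and $\E W^2=\sigma_W^2$.
\item[(A2)] Each denoiser $\eta$ is Lipschitz. Outside a finite set $D$, its weak derivative $\eta'$ is differentiable with bounded derivative.
\end{enumerate}
The values of $\eta'$ on $D$ are arbitrary, except that we take $\eta'\equiv0$ when $\eta$ is constant.

\subsection{Performance Guarantee}

Let $\delta_p=n/N_p$, and let $Z\sim\mathcal N(0,1)$ be independent of $X$. The SE starts from $(\sigma_p^{1,0})^2=\delta_p^{-1}\E X^2$ and continues by
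\begin{align*}
(\tau_p^{s,k})^2&=\sigma_W^2+(\sigma_p^{s,k})^2+\sum_{j\neq p}(\sigma_j^{s,0})^2,\\
(\sigma_p^{s,k+1})^2&=\delta_p^{-1}\,\E\big[(\eta_{s,k}(X+\tau_p^{s,k}Z)-X)^2\big].
\end{align*}
Write $|\cdot|$ for the Euclidean norm. A function $\phi$ is PL(2) if $|\phi(a)-\phi(b)|\leq L(1+|a|+|b|)|a-b|$ for some $L$ and all $a,b$.

\begin{thm}[{\cite[Theorem 1]{MLB}}]
\label{thm:main}
Assume (A1) and (A2), and fix $P$ and $\delta_1,\dots,\delta_P\in(0,\infty)$. For each iteration $(s,k)$ and each PL(2) function $\phi:\R^2\to\R$, there are $K,\kappa>0$ such that for all $n$, all $\e\in(0,1)$, and all $p$,
\begin{equation*}
\Prob\Bigg(\Bigg|\frac1{N_p}\sum_{i=1}^{N_p}\phi(x_{p,i}^{s,k+1},x_{p,i})-\E\,\phi\big(\eta_{s,k}(X+\tau_p^{s,k}Z),X\big)\Bigg|\geq\e\Bigg)\leq Ke^{-\kappa n\e^2}.
\end{equation*}
\end{thm}

{\em Remark 1: Degenerate cases are included.} The argument in~\cite{MLB} inverts limiting Gram matrices, which can be singular under (A1) and (A2), for instance if $\eta_{1,0}\equiv0$. The journal version of~\cite{RV} excludes such cases by a stopping criterion. The proof below covers them.

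{\em Remark 2: The number of iterations is fixed.} As in~\cite{MLB}, the dependence of $K$ and $\kappa$ on $(s,k)$ is not quantified. For results on AMP with a growing number of iterations, see~\cite{RV,LW,Reeves}.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Throughout, $C,K,\kappa$ denote positive constants that do not depend on $n$ or $\e$. We omit the subscript $p$ from the iterates when only one processor is involved.

\subsection{Proof Notations}

Number the iterations $(s,k)$, $k<\hat k_s$, consecutively as steps $t=0,1,\dots,T$, where $T$ is the iteration in the theorem. Let $\theta(t)$ be the first step of the outer iteration that contains $t$. Put $q_p^t=x_p-x_p^t$, $b_p^t=A_px_p-r_p^t$, and $m_p^t=z_p^t$. By \eqref{eq:model}, the algorithm becomes
\begin{equation}
\begin{aligned}
b_p^t&=A_pq_p^t+\lambda_p^{t-1}m_p^{t-1},&\qquad
m_p^t&=w+b_p^t+\textstyle\sum_{j\neq p}b_j^{\theta(t)},\\
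h_p^t&=A_p^*m_p^t-q_p^t,&
q_p^{t+1}&=x_p-\eta_t(x_p+h_p^t),
\end{aligned}
\label{eq:rec}
\end{equation}
where $q_p^0=x_p$, $\lambda_p^t=\frac1n\sum_i\eta_t'(x_{p,i}+h_{p,i}^t)$, and terms with index $-1$ vanish.

Call step $t$ {\em idle} if $\eta_t$ is constant, and {\em active} otherwise. At an idle step $m_p^t$ has no effect on later steps, so we redefine it to be $0$. We may assume the following.
\begin{enumerate}
\item[(R1)] If $t$ is the first active step, then $\tau_p^t>0$ for all $p$.
\item[(R2)] If $t<t'$ are consecutive active steps, then either $t'=t+1$, or $P\geq2$ and $\theta(t')=t+1$.
\end{enumerate}
Both conditions are automatic if $\E X^2>0$ and no denoiser is constant. Appendix~\ref{app:idle} arranges them in general.

On each of the spaces $\R^n$ and $\R^{N_p}$, put $\ip{a}{a'}=a^*a'/n$ and $\|a\|^2=\ip aa$. Let $u^0,u^1,\dots$ be the Gram--Schmidt sequence of $q^0,q^1,\dots$, namely
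\begin{equation}
u^t=q_\perp^t/\|q_\perp^t\|,\qquad q_\perp^t=q^t-\sum_{\ell<t}\ip{u^\ell}{q^t}u^\ell,
\label{eq:gs}
\end{equation}
with $u^t=0$ if $q_\perp^t=0$. Then $q^t=\sum_{\ell\leq t}\ip{u^\ell}{q^t}u^\ell$ and $\ip{u^t}{q^t}=\|q_\perp^t\|$. Likewise, let $v^0,v^1,\dots$ be the Gram--Schmidt sequence of $m^0,m^1,\dots$.

\subsection{Scalar Model}

Let $X$, $W$, and standard normal variables $F_p^t,G_p^t$ ($1\leq p\leq P$, $0\leq t\leq T$) be independent. Vectors in $\R^n$ are modeled by functions of $\big(W,(G_p^t)_{p,t}\big)$, with $\ip Y{Y'}=\E[YY']$. Vectors in $\R^{N_p}$ are modeled by functions of $\big(X,(F_p^t)_t\big)$, with $\ip Y{Y'}=\delta_p^{-1}\E[YY']$. We identify functions that agree almost surely. Starting from $Q_p^0=X$, define
\begin{equation}
\begin{aligned}
B_p^t&=\textstyle\sum_{\ell\leq t}\ip{U_p^\ell}{Q_p^t}G_p^\ell,&\qquad
M_p^t&=W+B_p^t+\textstyle\sum_{j\neq p}B_j^{\theta(t)},\\
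H_p^t&=\textstyle\sum_{\ell\leq t}\ip{V_p^\ell}{M_p^t}F_p^\ell,&
Q_p^{t+1}&=X-\eta_t(X+H_p^t),
\end{aligned}
\label{eq:scalar}
\end{equation}
except that $M_p^t=0$ at idle steps. Here $(U^t)$ and $(V^t)$ are the Gram--Schmidt sequences of $(Q^t)$ and $(M^t)$. All these variables are Lipschitz functions that do not depend on $n$. Put $\hat\lambda_p^t=\delta_p^{-1}\E\,\eta_t'(X+H_p^t)$.

We have $\E(B^t)^2=\|Q^t\|^2$ and $\E(H^t)^2=\|M^t\|^2$, and the summands of $M^t$ are independent and centered. By induction, $\|Q^t\|=\sigma^t$ at every step and $\|M^t\|=\tau^t$ at active steps. Since $H^t$ is a centered Gaussian variable independent of $X$, at every step
\begin{equation}
(X-Q_p^{t+1},\,X)\overset{d}{=}\big(\eta_t(X+\tau_p^tZ),\,X\big).
\label{eq:law}
\end{equation}

The next lemma makes the division in \eqref{eq:gs} harmless. Similar arguments appear in~\cite{BM,Yang}.

\begin{lem}
\label{lem:zero}
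We have $V_p^t\neq0$ at active steps, while $V_p^t=0$ and $v_p^t=0$ at idle steps. If $U_p^t=0$, then $u_p^t=0$ almost surely.
\end{lem}

\begin{proof}
The claim for idle steps holds by definition, and (R1) settles the first active step. Suppose that $t$ is active and $V_p^t\neq0$ for all $p$. Then $F^t$ has a positive coefficient in $H^t$. As $\eta_t$ is continuous and not constant,
\begin{equation}
Q^{t+1}\text{ is not a function of }X,F^0,\dots,F^{t-1},
\label{eq:new}
\end{equation}
although $Q^0,\dots,Q^t$ are. Let $t'$ be the next active step. By \eqref{eq:new}, $U_j^{t+1}\neq0$ for every $j$, so $G_j^{t+1}$ has a positive coefficient in $B_j^{t+1}$. By (R2), $M_p^{t'}$ involves some $G_j^{t+1}$. No earlier $M_p^\ell$ does, and hence $V_p^{t'}\neq0$.

If $U^t=0$, a linear relation expresses $Q^t$ through its predecessors. No $Q^{\ell+1}$ with $\ell$ active can occur in this relation, because the last such term would contradict \eqref{eq:new}. The remaining variables have the form $X-c$, and the corresponding vectors are $x_p-c\mathbf 1$. The relation therefore holds almost surely for the vectors too, and $u^t=0$.
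\end{proof}

\subsection{Gaussian Representation Lemma}

Let $\mathsf P^t$ and $\mathsf R^t$ project onto the orthogonal complements of $\{u^\ell\}_{\ell<t}$ and $\{v^\ell\}_{\ell<t}$, respectively. Put $\hat g^t=\mathsf R^tA_pu^t$ and $\hat f^t=\mathsf P^{t+1}A_p^*v^t$. Then
\begin{align}
A_pq^t&=\sum_{\ell\leq t}\ip{u^\ell}{q^t}\hat g^\ell+\sum_{\ell<t}\ip{\hat f^\ell}{q^t}v^\ell,\label{eq:Aq}\\
A_p^*m^t&=\sum_{\ell\leq t}\ip{v^\ell}{m^t}\hat f^\ell+\sum_{\ell\leq t}\ip{\hat g^\ell}{m^t}u^\ell.\label{eq:Am}
\end{align}
Indeed, $\ip{\hat f^\ell}{u^k}$ equals $\ip{v^\ell}{A_pu^k}$ for $\ell<k$ and vanishes otherwise. Thus \eqref{eq:Aq} holds with any $u^k$, $k\leq t$, in place of $q^t$, and so it holds for $q^t$ by linearity. Similarly, $\ip{\hat g^\ell}{v^k}$ equals $\ip{u^\ell}{A_p^*v^k}$ for $\ell\leq k$ and vanishes otherwise, which gives \eqref{eq:Am}.

\begin{lem}
\label{lem:gauss}
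On an enlarged probability space there are standard Gaussian vectors $g_p^t\in\R^n$ and $f_p^t\in\R^{N_p}$ ($1\leq p\leq P$, $0\leq t\leq T$), mutually independent and independent of $(x,w)$, such that $\hat g_p^t=\mathsf R_p^tg_p^t$ and $\hat f_p^t=\mathsf P_p^{t+1}f_p^t$.
\end{lem}

\begin{proof}
We construct the vectors in the order $g_1^0,\dots,g_P^0,f_1^0,\dots,f_P^0,g_1^1,\dots$. The {\em history} consists of $x$, $w$, and the vectors constructed so far. We maintain a matrix $\tilde A=[\tilde A_1|\cdots|\tilde A_P]$, initially equal to $A$, that has the law of $A$ and is independent of the history.

When $g_p^t$ is due, the history determines $u=u_p^t$ through \eqref{eq:rec}, \eqref{eq:Aq}, and \eqref{eq:Am}. Draw a fresh standard Gaussian vector $\gamma\in\R^n$. If $u=0$, put $g_p^t=\gamma$. Otherwise put
\begin{equation*}
g_p^t=\tilde A_pu,\qquad\text{and replace }\tilde A_p\text{ by }\tilde A_p+(\gamma-g_p^t)u^*/n .
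\end{equation*}
In a Euclidean orthonormal basis that starts with $u/\sqrt n$, this reads the first column of $\sqrt n\tilde A_p$ and overwrites it with $\gamma$. By rotational invariance, conditionally on the history, $g_p^t$ and the new $\tilde A$ are independent and have the required laws. We obtain $f_p^t$ in the same way from $\tilde A_p^*$ and $v_p^t$, which the history determines by then.

Just before $g_p^t$ is read, $\tilde A_p-A_p$ is a sum of matrices of the forms $a(u^\ell)^*$ and $v^\ell a^*$ with $\ell<t$. Hence $\mathsf R^t(\tilde A_p-A_p)u^t=0$. Just before $f_p^t$ is read there is one more term $a(u^t)^*$, and $\mathsf P^{t+1}(\tilde A_p-A_p)^*v^t=0$. These are the two claimed identities.
\end{proof}

\subsection{Main Concentration Lemma}

For a random scalar $\xi$ depending on $n$ and a constant $c$, write $\xi\doteq c$ if $\Prob(|\xi-c|\geq\e)\leq Ke^{-\kappa n\e^2}$ for all $n$ and all $\e\in(0,1)$. Since $\kappa$ may be decreased, it suffices to check this for small $\e$, and with $C\e$ in place of $\e$ on the left. A union bound therefore gives
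\begin{equation}
\xi_1\doteq c_1,\ \dots,\ \xi_k\doteq c_k\quad\Longrightarrow\quad\Phi(\xi_1,\dots,\xi_k)\doteq\Phi(c_1,\dots,c_k)
\label{eq:loc}
\end{equation}
whenever $\Phi$ is Lipschitz in a neighborhood of $(c_1,\dots,c_k)$.

Attach to entry $i$ of $\R^n$ the input $\omega_i=\big(w_i,(g_{p,i}^t)_{p,t}\big)$, and to entry $i$ of $\R^{N_p}$ the input $\omega_i=\big(x_{p,i},(f_{p,i}^t)_t\big)$. By Lemma~\ref{lem:gauss}, within each space the $\omega_i$ are i.i.d.\ copies of the argument of the scalar model. For a random vector $a$ and a fixed Lipschitz function $Y$, we say that $a$ {\em tracks} $Y$, and write $a\trk Y$, if
\begin{equation}
\max_i\frac{|a_i-Y(\omega_i)|}{\rho_i}\doteq0,\qquad\text{where }\rho_i=1+|\omega_i|.
\label{eq:track}
\end{equation}
For example, $x_p,w,g_p^t,f_p^t$ track $X,W,G_p^t,F_p^t$ with no error. The following rules require no independence among $a$, $a'$, and $\xi$.

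\begin{lem}
\label{lem:rules}
Let $a\trk Y$ and $a'\trk Y'$ in the same space, of dimension $d$, and let $\xi\doteq c$. Let $\eta$ satisfy (A2), and let $\phi$ be PL(2).
\begin{enumerate}
\item[(a)] $a+\xi a'\trk Y+cY'$ and $\eta(a)\trk\eta(Y)$.
\item[(b)] $\frac1d\sum_i\phi(a_i,a_i')\doteq\E\,\phi(Y,Y')$. In particular, $\ip a{a'}\doteq\ip Y{Y'}$.
\item[(c)] If $Y=X+H$, where $H$ is a nonzero linear combination of $F_p^0,\dots,F_p^T$, then $\frac1d\sum_i\eta'(a_i)\doteq\E\,\eta'(Y)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Delta\doteq0$ be the sum of the maxima \eqref{eq:track} for $a$ and $a'$. Write $Y_i=Y(\omega_i)$ and $Y_i'=Y'(\omega_i)$, and note that $|Y_i|+|Y_i'|\leq C\rho_i$.

\textbf{(a)} The two weighted errors are at most $(1+|\xi|)\Delta+C|\xi-c|$ and $C\Delta$. Apply \eqref{eq:loc}.

\textbf{(b)} The PL(2) property gives
\begin{equation*}
\frac1d\sum_i|\phi(a_i,a_i')-\phi(Y_i,Y_i')|\leq C\Delta(1+\Delta)\cdot\frac1d\sum_i\rho_i^2 .
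\end{equation*}
The inputs are sub-Gaussian and $|\phi(Y_i,Y_i')|\leq C\rho_i^2$. So Bernstein's inequality applies to the averages of both $\rho_i^2$ and $\phi(Y_i,Y_i')$. Conclude by \eqref{eq:loc}.

\textbf{(c)} The function $\eta'$ is bounded, and is Lipschitz on each component of $\R\setminus D$. On the event $\Delta\leq\e$, therefore,
\begin{equation}
|\eta'(a_i)-\eta'(Y_i)|\leq C\e\rho_i+C\sum_{z\in D}\mathbb I\{|Y_i-z|\leq\e\rho_i\}.
\label{eq:jump}
\end{equation}
Each indicator has mean at most $C\e$ for small $\e$. To see this, rotate the Gaussian coordinates of $\omega_i$ so that $\omega_i=(\zeta,\omega')$ and $Y_i=x_{p,i}+\tau\zeta$. Here $\tau>0$, $\zeta\sim\mathcal N(0,1)$ is independent of $\omega'$, and $x_{p,i}$ is a coordinate of $\omega'$. Then $\rho_i\leq C(1+|\omega'|)+|Y_i-z|/\tau$. For $\e\leq\tau/2$, the event $|Y_i-z|\leq\e\rho_i$ thus forces $|Y_i-z|\leq2C\e(1+|\omega'|)$. Given $\omega'$, the density of $Y_i$ is at most $1/\tau$, and the claim follows because $\E|\omega'|<\infty$.

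Apply Hoeffding's inequality to the indicators and Bernstein's inequality to the $\rho_i$. Outside an event of probability $Ke^{-\kappa n\e^2}$, the average over $i$ of the left side of \eqref{eq:jump} is then at most $C\e$. Finally, $\frac1d\sum_i\eta'(Y_i)\doteq\E\,\eta'(Y)$ by Bernstein's inequality.
\end{proof}

The main lemma says that the vectors track their scalar counterparts.

\begin{lem}
\label{lem:main}
For every processor and all $0\leq t\leq T$, we have $\lambda^t\doteq\hat\lambda^t$, and
\begin{equation*}
u^t,\ \hat g^t,\ b^t,\ m^t,\ v^t,\ \hat f^t,\ q^{t+1}\qquad\text{track}\qquad U^t,\ G^t,\ B^t,\ M^t,\ V^t,\ F^t,\ Q^{t+1},
\end{equation*}
respectively.
\end{lem}

\subsection{Completing the Proof of Theorem \ref{thm:main}}

By Lemma~\ref{lem:main}, $x_p^{T+1}=x_p-q_p^{T+1}$ tracks $X-Q_p^{T+1}$. Apply Lemma~\ref{lem:rules}(b) to $x_p^{T+1}$ and $x_p$, and identify the expectation by \eqref{eq:law}. Taking the largest $K$ and the smallest $\kappa$ over the $P$ processors proves the theorem.\qed

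\section{Proof of Lemma \ref{lem:main}}
\label{sec:mainproof}

We argue by induction on $t$, starting from $q^0=x_p\trk Q^0$. Assume the lemma for all indices below $t$. Each step below is carried out for all processors before the next begins. By Lemma~\ref{lem:rules}(a,b), a linear combination of tracking vectors, with inner products of tracking vectors as coefficients, tracks the same expression in the scalar model.

\subsection{Step 1: Tracking $u^t$ and $\hat g^t$}

By \eqref{eq:gs}, $q_\perp^t$ tracks the Gram--Schmidt residual $Q_\perp^t$. If $Q_\perp^t\neq0$, then $1/\|q_\perp^t\|\doteq1/\|Q_\perp^t\|$ by \eqref{eq:loc} (with $1/0$ read as $0$), and so $u^t\trk U^t$. If $Q_\perp^t=0$, then $u^t$ and $U^t$ both vanish by Lemma~\ref{lem:zero}. Next, $G^t$ is independent of $V^\ell$ for $\ell<t$, so Lemma~\ref{lem:gauss} gives
\begin{equation*}
\hat g^t=g^t-\sum_{\ell<t}\ip{v^\ell}{g^t}v^\ell\ \trk\ G^t-\sum_{\ell<t}\ip{V^\ell}{G^t}V^\ell=G^t .
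\end{equation*}

\subsection{Step 2: Tracking $b^t$ and $m^t$}

For $\ell<t$, Stein's identity in the variable $F^\ell$ and the definition of $H^{t-1}$ give
\begin{equation*}
\ip{F^\ell}{Q^t}=-\delta_p^{-1}\E\big[F^\ell\,\eta_{t-1}(X+H^{t-1})\big]=-\hat\lambda^{t-1}\ip{V^\ell}{M^{t-1}} .
\end{equation*}
Hence, by \eqref{eq:Aq},
\begin{equation*}
A_pq^t\ \trk\ B^t+\sum_{\ell<t}\ip{F^\ell}{Q^t}V^\ell=B^t-\hat\lambda^{t-1}M^{t-1}.
\end{equation*}
The Onsager term $\lambda^{t-1}m^{t-1}$ tracks $\hat\lambda^{t-1}M^{t-1}$, so $b^t\trk B^t$. This holds for every processor, and comparing \eqref{eq:rec} with \eqref{eq:scalar} gives $m^t\trk M^t$.

\subsection{Step 3: Tracking $v^t$ and $\hat f^t$}

The argument of Step 1, applied to $m^t$, gives $v^t\trk V^t$. Since $F^t$ is independent of $U^\ell$ for $\ell\leq t$, we also get $\hat f^t=f^t-\sum_{\ell\leq t}\ip{u^\ell}{f^t}u^\ell\trk F^t$.

\subsection{Step 4: Tracking $q^{t+1}$ and Controlling $\lambda^t$}

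If $\eta_t\equiv c$, then $q^{t+1}=x_p-c\mathbf 1\trk X-c=Q^{t+1}$ and $\lambda^t=\hat\lambda^t=0$. Suppose that $t$ is active. The only summand of $M_p^t$ that involves $G_p^\ell$ is $B_p^t$, so $\ip{G^\ell}{M^t}=\ip{U^\ell}{Q^t}$ for $\ell\leq t$. Hence, by \eqref{eq:Am},
\begin{equation*}
A_p^*m^t\ \trk\ H^t+\sum_{\ell\leq t}\ip{G^\ell}{M^t}U^\ell=H^t+Q^t .
\end{equation*}
It follows that $x_p+h^t\trk X+H^t$, and $H^t\neq0$ by Lemma~\ref{lem:zero}. Now Lemma~\ref{lem:rules}(a) gives $q^{t+1}\trk Q^{t+1}$, and Lemma~\ref{lem:rules}(c) gives $\lambda^t\doteq\hat\lambda^t$. This completes the induction.\qed

\appendix

\section{Classical Facts}
\label{app:facts}

Let $\xi_1,\dots,\xi_d$ be i.i.d.\ random variables with average $\bar\xi$.
\begin{itemize}
\item {\em Bernstein's inequality}~\cite[Section 2.8]{Ver}. If $\E e^{c|\xi_1|}<\infty$ for some $c>0$, then $\Prob(|\bar\xi-\E\xi_1|\geq\e)\leq2e^{-\kappa d\e^2}$ for all $\e\in(0,1)$, where $\kappa>0$ depends only on the law of $\xi_1$.
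\item {\em Hoeffding's inequality}~\cite[Section 2.2]{Ver}. If $0\leq\xi_1\leq1$, then $\Prob(\bar\xi\geq\E\xi_1+\e)\leq e^{-2d\e^2}$ for all $\e>0$.
\item {\em Stein's identity}~\cite[Lemma 1]{Stein}. If $Z\sim\mathcal N(0,1)$ and $\psi:\R\to\R$ is Lipschitz, then $\E[Z\psi(Z)]=\E\,\psi'(Z)$.
\end{itemize}

\section{Reduction to (R1) and (R2)}
\label{app:idle}

If either condition fails, we make one active step idle. The change will affect neither $x_p^{T+1}$ (almost surely) nor the expectation in Theorem~\ref{thm:main}. After at most $T+1$ such changes, both conditions hold.

Suppose that $\tau_p^t=0$ at the first active step $t$. For $\ell\leq t$ and all $j$, we have $q_j^\ell=x_j-c_\ell\mathbf 1$ and $b_j^\ell=A_jq_j^\ell$, with constants $c_\ell$ that do not depend on $j$. So $\tau_p^t=0$ means that, almost surely, $W=0$, $X=c_t$, and, if $P\geq2$, also $X=c_{\theta(t)}$. Then $\tau_j^t$, $m_j^t$, and $h_j^t$ vanish for every $j$. Replacing $\eta_t$ by the constant $\eta_t(c_t)$ leaves $q_j^{t+1}$, $b_j^{t+1}$, and $\sigma_j^{t+1}$ unchanged.

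Suppose that (R2) fails for $t<t'$. Then step $t+1$ is idle. The outputs $q_j^{t+1}$, $b_j^{t+1}$, and $\sigma_j^{t+1}$ of step $t$ can therefore matter only if $P\geq2$ and some active step $t''\geq t'$ has $\theta(t'')=t+1$. But then $\theta(t')=t+1$ as well, and (R2) would hold. So these outputs are never used, and we may replace $\eta_t$ by $0$.

\end{document}
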